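# The Isomorphic Classification of Unitarily Invariant Norms

Claude

*Autonomous unpublished manuscript*

We ask whether the symmetric gauge function behind a unitarily invariant norm can be recovered from the normed space alone. For separable ideals of compact operators it can, up to equivalence: two separable symmetrically normed ideals are isomorphic as Banach spaces only if they coincide. This answers a question of Pełczyński. Without separability the statement is false. For $n\times n$ matrices, norms at bounded Banach–Mazur distance have gauge functions that are proportional within a factor $\exp(O(\sqrt{\log n\log\log n}))$. No dimension-free bound is possible: for every $\varepsilon>0$ and infinitely many $n$, a factor $\exp(c_\varepsilon(\log n)^{1/3}/\log\log n)$ occurs at distance at most $1+\varepsilon$.

*Keywords:* unitarily invariant norm, symmetric gauge function, operator ideal, complemented subspace, Banach–Mazur distance.

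*2020 Mathematics Subject Classification:* Primary: 47L20 46B03, Secondary: 15A60 46B07

## 1. Introduction

A *symmetric gauge function* is a norm $f$, on $\mathbb R^n$ or on the finitely supported real sequences, that is unchanged by permutations and changes of sign. We normalize by $f(1,0,0,\ldots)=1$. Applied to the singular values $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ of a complex matrix, it gives a unitarily invariant norm $\|X\|_f=f(\sigma(X))$. Von Neumann [19] showed that, up to scaling, there are no others, and that polarity is respected:

$$(f\circ\sigma)^D=f^D\circ\sigma. \tag{1.1}$$

Lewis [16] extended (1.1) to Fenchel conjugates, and used this to read off the subdifferentials of the matrix norm, and the extreme, exposed and smooth points of its unit ball, from $f$. We study the opposite direction. If the unit ball is known only up to a linear map, so that rank and singular values are lost, can we still identify $f$?

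The classical form of this question concerns infinite matrices. Let $S_f$ be the completion, in the norm $\|\cdot\|_f$, of the matrices with finitely many nonzero entries. These spaces are exactly the separable symmetrically normed ideals of compact operators on $\ell_2$ [7, Ch. III]. We write $f\sim g$ if $f/g$ is bounded above and below by positive constants, that is, if $S_f$ and $S_g$ are the same ideal.

Pełczyński asked in 1979 whether isomorphic ideals must be equal. Arazy and Lindenstrauss [4] studied the Schatten classes, and Arazy [2], [3] obtained partial results for more general ideals. The question is recorded as unsolved in [1], which treats a version for positive isometries, and we know of no later solution. For sequence spaces the answer is negative: a separable Banach space can have uncountably many inequivalent symmetric bases [17, Ch. 3–4].

Our main result (Theorem 3.1) needs no hypothesis on $f$ or $g$:

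$$S_f \text{ is isomorphic to a complemented subspace of } S_g \iff f\sim g\ \text{ or }\ f\sim\|\cdot\|_2. \tag{1.2}$$

Hence Pełczyński's question has a positive answer for all separable ideals. For nonseparable ideals the answer is negative: we exhibit a continuum of distinct, mutually isomorphic ones (Theorem 3.3).

The proof of (1.2) follows Arazy [2] in examining the images of the matrix units far out along the rows and columns. The difficult possibility is that different columns are sent to different diagonal blocks, since nothing is known about what happens inside a block. We handle it with a decoupled form of von Neumann's trace inequality (Theorem 2.1). This is used to compare rank one matrices with full random matrices, in the tradition of Kwapień and Pełczyński [14] and of Gordon and Lewis [8].

For gauge functions on $\mathbb R^n$ the question becomes quantitative. Define

$$\delta(f,g)=\max_{a\ne0}\frac{f(a)}{g(a)}\cdot\max_{a\neq0}\frac{g(a)}{f(a)},\qquad d(f,g)=\min_J\|J\|_{f\to g}\,\|J^{-1}\|_{g\to f},$$

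where $J$ runs over the invertible real-linear maps of $\mathbb C^{n\times n}$. Thus $d$ is the Banach–Mazur distance between the matrix spaces, and $d\le\delta$. For Schatten norms its order was found by Tomczak-Jaegermann [22].

For symmetric bases of $n$-dimensional spaces, dimension-free uniqueness holds under extra hypotheses [13], [21], but Gowers [9] showed that it fails in general. In view of (1.2) one might expect matrices to behave better. We prove (Theorem 4.2) that for $n\ge3$,

$$\log\delta(f,g)\le C\sqrt{\log n\cdot\log\big(d(f,g)\log n\big)}. \tag{1.3}$$

However, for every $\varepsilon>0$ and infinitely many $n$ there are $f$ and $g$ (Theorem 5.1) with

$$d(f,g)\le1+\varepsilon\quad\text{and}\quad\log\delta(f,g)\ge c_\varepsilon\frac{(\log n)^{1/3}}{\log\log n}. \tag{1.4}$$

We do not know the correct exponent between $1/3$ and $1/2$.

## 2. A decoupled trace inequality

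We use the real inner product $\langle X,Y\rangle=\mathrm{Re}\,\mathrm{trace}\,XY^*$. Linear maps need only be real-linear, and projections on Hilbert spaces are orthogonal. The Schatten norms are written $\|\cdot\|_p$, and the Ky Fan norms $\|X\|_{(k)}=\sum_{l\le k}\sigma_l(X)$. The letters $C$ and $c$, when used for constants, denote positive absolute constants that may change from line to line.

Besides (1.1) we use the standard inequalities

$$\langle X,Y\rangle\le\langle\sigma(X),\sigma(Y)\rangle, \tag{2.1}$$

$$\sigma_{k+l-1}(X+Y)\le\sigma_k(X)+\sigma_l(Y), \tag{2.2}$$

together with $\|X\|_\infty\le\|X\|_f$ and $\|AXB\|_f\le\|A\|_\infty\|X\|_f\|B\|_\infty$.

For jointly Gaussian matrices, the two factors on the right of (2.1) can be averaged separately.

**Theorem 2.1. (Decoupled Trace Inequality)** *If the matrices $X$ and $Y$ are linear functions of one standard Gaussian vector $\gamma$ in $\mathbb R^k$, then*

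$$\mathbb E\langle X,Y\rangle\le\mathbb E\langle\sigma(X),\sigma(Y)\rangle\le600\,\langle\mathbb E\sigma(X),\mathbb E\sigma(Y)\rangle.$$

**Proof.** Fix $l$ and put $p_l=\mathbb E\sigma_l(X)$. By Markov's inequality the closed set

$$A=\{u\in\mathbb R^k\mid\sigma_l(X(u))\le4p_l\}$$

has Gaussian measure at least $3/4$. For a unit vector $h$, the laws of $\gamma$ and $\gamma-h$ are at total variation distance $\mathbb P(|\gamma_1|\le1/2)<1/2$. So $A+h$ has measure greater than $1/4$, and it meets $A$. Thus $h$ is a difference of two points of $A$, and (2.2) gives $\sigma_{2l-1}(X(h))\le8p_l$.

Let $\rho$ be the distance from $\gamma$ to $A$. Writing $\gamma=u+\rho h$ with $u\in A$ and $h$ a unit vector, and using (2.2) again, we get

$$\sigma_{3l-2}(X)\le(4+8\rho)\,p_l.$$

The Gaussian Poincaré inequality gives $\mathbb E\rho^2-(\mathbb E\rho)^2\le1$. Since $\mathbb P(\rho>0)\le1/4$, we also have $(\mathbb E\rho)^2\le\frac14\mathbb E\rho^2$. Hence $\mathbb E\rho^2\le4/3$, and

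$$\big(\mathbb E\,\sigma_{3l-2}(X)^2\big)^{1/2}\le14\,\mathbb E\sigma_l(X).$$

The same holds for $Y$. Finally $\langle\sigma(X),\sigma(Y)\rangle\le3\sum_l\sigma_{3l-2}(X)\sigma_{3l-2}(Y)$, and the Cauchy–Schwarz inequality applied to each term gives the constant $3\cdot14^2<600$. □

Call an array $(Y_{st})_{s,t\le k}$ of matrices of a common size *$(f,g,\alpha)$-bounded* if

$$\Big\|\sum_{s,t}x_{st}Y_{st}\Big\|_g\le\alpha\|x\|_f\quad\text{for all real }k\times k\text{ matrices }x.$$

**Lemma 2.2.** *If $(Y_{st})$ is $(f,g,\alpha)$-bounded and $R_1,\ldots,R_k$ are mutually orthogonal projections, then the arrays $(Y_{st}R_t)$, $(R_tY_{st})$, $(Y_{st}R_s)$ and $(R_sY_{st})$ are also $(f,g,\alpha)$-bounded.*

**Proof.** With independent random signs $\epsilon_t$,

$$\sum x_{st}Y_{st}R_t=\mathbb E\Big(\sum x_{st}\epsilon_tY_{st}\Big)\Big(\sum\epsilon_tR_t\Big).$$

The matrix $(x_{st}\epsilon_t)$ has the same norm as $x$, and $\sum\epsilon_tR_t$ is a contraction. The other cases are the same. □

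The next result says that only the Frobenius norm can be factored through diagonal blocks one column at a time.

**Theorem 2.3. (Block Diagonal Criterion)** *Suppose that $(Y_{st})$ is $(f,g,\alpha)$-bounded, that $(Z_{st})$ is $(f^D,g^D,\beta)$-bounded, and that $\langle Y_{st},Z_{st}\rangle\ge\eta>0$ for all $s,t\le k$. Suppose also that*

$$Y_{st}=P_tY_{st}R_t\quad\text{and}\quad Z_{st}=P_tZ_{st}R_t,$$

*where each of $(P_t)$ and $(R_t)$ is a family of mutually orthogonal projections. Then, with $K=1200\,\alpha\beta/\eta$,*

$$K^{-1}\|a\|_2\le f(a)\le K\|a\|_2\quad\text{for all }a\in\mathbb R^k.$$

*The same holds if the projections are indexed by $s$ instead of $t$.*

**Proof.** Let $\gamma$ be a centered Gaussian vector in $\mathbb R^k$ with covariance $I/k$, and define vectors

$$p_t=\mathbb E\,\sigma\Big(\sum_s\gamma_sY_{st}\Big),\qquad q_t=\mathbb E\,\sigma\Big(\sum_s\gamma_sZ_{st}\Big).$$

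The Decoupled Trace Inequality gives $\langle p_t,q_t\rangle\ge\eta/600$.

Let $a\ge0$, let $\Gamma$ be any random $k\times k$ matrix each of whose columns has the law of $\gamma$, and put $x=\Gamma\operatorname{Diag}a$. The matrix $\sum x_{st}Y_{st}$ is block diagonal, so its singular values are those of its blocks, listed together. By convexity of $g$,

$$g(a_1p_1,\ldots,a_kp_k)\le\mathbb E\Big\|\sum x_{st}Y_{st}\Big\|_g\le\alpha\,\mathbb E\|x\|_f.$$

The left side does not depend on the joint law of the columns. If the columns are all equal, then $x$ has rank at most one and $\mathbb E\|x\|_f\le\|a\|_2$. If they are independent, then $\mathbb E\|\Gamma\|_\infty\le2$, so $\mathbb E\|x\|_f\le2f(a)$.

The same argument bounds $g^D(b_1q_1,\ldots,b_kq_k)$ for $b\ge0$. Pairing the two vectors gives

$$\eta\langle a,b\rangle\le600\,\alpha\beta\,\min\{\|a\|_2,2f(a)\}\,\min\{\|b\|_2,2f^D(b)\}.$$

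Maximizing over $f^D(b)\le1$ gives $f(a)\le K\|a\|_2$. Taking $b=a$ gives $\|a\|_2\le Kf(a)$. The last assertion follows by transposing $x$. □

## 3. Isomorphisms of ideals

We now show that a complemented copy of $S_f$ in $S_g$ either identifies $f$ with $g$ or contains arbitrarily large arrays of the kind just considered.

**Theorem 3.1. (Characterization of Complemented Ideals)** *For any symmetric gauge functions $f$ and $g$, the space $S_f$ is isomorphic to a complemented subspace of $S_g$ if and only if $f\sim g$ or $f\sim\|\cdot\|_2$.*

**Proof.** The condition is sufficient, because the first row of $S_g$ is a complemented Hilbert space. Conversely, suppose that $J:S_f\to S_g$ and $Q:S_g\to S_f$ have norms $\alpha$ and $\beta$, and that $QJ=I$.

Put $y_{ij}=Je_{ij}$, where $e_{ij}$ are the matrix units. Define functionals $\zeta_{ij}(Y)=\langle QY,e_{ij}\rangle$, so that $\zeta_{ij}(y_{ij})=1$. Let $z_{ij}$ be the infinite matrix representing $\zeta_{ij}$ on finitely supported matrices. For sets $A,B\subset\mathbb N$, let $y[A,B]$ denote the matrix $y$ with all entries outside $A\times B$ replaced by zero.

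Choose any $k$ values of $i$ and $k$ values of $j$, and truncate all the matrices to a common finite corner. Then the $y_{ij}$ form an $(f,g,\alpha)$-bounded array. By (1.1), the $z_{ij}$ form an $(f^D,g^D,\beta)$-bounded array. Moreover each row of $S_f$ is a Hilbert space, so

$$\text{for fixed }i,\text{ every entry of }y_{ij}\text{ tends to }0\text{ as }j\to\infty. \tag{3.1}$$

*Iterated limits.* Fix a free ultrafilter on $\mathbb N$. For a bounded function $\mu$ of increasing tuples of integers, let $\bar\mu$ be its iterated limit along the ultrafilter, the last variable tending to infinity first.

We use the following form of Ramsey's theorem. Given finitely many such functions and $\varepsilon>0$, there is an infinite set $H$ such that $|\mu-\bar\mu|<\varepsilon$, for each of the functions, on all increasing tuples from $H$. To see this, choose the elements of $H$ one at a time, keeping strictly within $\varepsilon$ of $\bar\mu$ every partial limit whose fixed arguments have already been chosen. Each step imposes finitely many conditions, and each condition holds on a set in the ultrafilter.

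For integers $a<i<b<c<j<d$, put

$$I_0=[1,a],\quad I_1=(a,b],\quad I_2=(b,c],\quad I_3=(c,d],$$

and define

$$\mu_{pq}(a,i,b,c,j,d)=\big\langle y_{ij}[I_p,I_q],\,z_{ij}[I_p,I_q]\big\rangle\qquad(0\le p,q\le3).$$

These functions are bounded by $\alpha\beta$. The corners of $y_{ij}$ converge to it in $S_g$, so $\sum\bar\mu_{pq}=1$. By (3.1), $\bar\mu_{pq}=0$ whenever $p,q\le2$.

Next put $\pi_i(b)=\lim_j\zeta_{ij}\big(y_{ij}[[1,b],\mathbb N]\big)$. By (3.1),

$$\lim_j\lim_d\mu_{23}=\pi_i(c)-\pi_i(b),$$

so $\bar\mu_{23}=0$. Similarly $\bar\mu_{32}=0$. One of the five remaining limits is therefore at least $1/5$. Composing $J$ and $Q$ with the transposition of $S_g$ if necessary, we may assume that

$$\bar\mu_{p3}\ge1/5\quad\text{for some }p\in\{0,1,3\}.$$

We also need the function

$$\nu=\|y_{ij}[I_1,I_3]\|_\infty\,\|z_{ij}[I_1,I_3]\|_\infty.$$

Choose $H$ so that, on increasing tuples from $H$:

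- $\mu_{p3}>1/6$;
- if $\bar\nu>0$, then $\nu>\bar\nu/2$;
- if $\bar\nu=0$, then $a'\nu(a,i,b,c,j,d)<1/12$ for every $a'<a$ in $H$.

The last requirement can be met because the function $\min\{1,a'\nu\}$ of seven variables then has iterated limit zero.

Given $k$, label the first $6k$ elements of $H$ as

$$a_1<i_1<b_1<\cdots<a_k<i_k<b_k<c_1<j_1<d_1<\cdots<c_k<j_k<d_k,$$

and put $A_s=(a_s,b_s]$ and $B_t=(c_t,d_t]$. In each case below, $Y_{st}$ is a block of $y_{i_sj_t}$, and $Z_{st}$ is the same block of $z_{i_sj_t}$. By Lemma 2.2 the two arrays will be $(f,g,\alpha)$-bounded and $(f^D,g^D,\beta)$-bounded, and by the choice of $H$ they will satisfy $\langle Y_{st},Z_{st}\rangle>1/6$.

*The case $p=3$.* Take the block $B_t\times B_t$. The Block Diagonal Criterion (Theorem 2.3) applies, with constants independent of $k$. Hence $f\sim\|\cdot\|_2$.

*The case $p=0$.* Take the block $[1,a_1]\times B_t$, noting that $a_1=\min H$ does not depend on $k$. All linear combinations of these blocks have rank at most $a_1$. So the arrays remain bounded when $g$ and $g^D$ are replaced by $\|\cdot\|_2$, with constants $\alpha\sqrt{a_1}$ and $\beta\sqrt{a_1}$.

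Now move $Y_{st}$ and $Z_{st}$ down by $(t-1)a_1$ rows. The sets $B_t$ are disjoint, so this changes neither the Frobenius norms of linear combinations nor the inner products. Theorem 2.3 again gives $f\sim\|\cdot\|_2$.

*The case $p=1$ with $\bar\nu>0$.* Take the block $A_s\times B_t$. The matrices $Y_{ss}$ occupy disjoint rows and disjoint columns, and $\|Y_{ss}\|_\infty\ge\bar\nu/(2\beta)$. Hence, for $u\in\mathbb R^k$,

$$\frac{\bar\nu}{2\beta}\,g(u)\le\Big\|\sum_su_sY_{ss}\Big\|_g\le\alpha f(u).$$

In the same way $g^D\le(2\alpha\beta/\bar\nu)f^D$. Since $k$ is arbitrary, $f\sim g$.

*The case $p=1$ with $\bar\nu=0$.* Take the block $A_s\times B_t$ again. Let $F_{st}$ be the projection onto the sum of the ranges of $Y_{1t}^*,\ldots,Y_{st}^*$, with $F_{0t}=0$. It has rank at most $b_s$, and its range is supported in $B_t$. The projections

$$R_s=\sum_t(F_{st}-F_{s-1,t})$$

are therefore mutually orthogonal, and $Y_{st}R_s=Y_{st}-Y_{st}F_{s-1,t}$. For $s>1$,

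$$|\langle Y_{st}F_{s-1,t},Z_{st}\rangle|\le b_{s-1}\|Y_{st}\|_\infty\|Z_{st}\|_\infty<1/12.$$

Thus $\langle Y_{st}R_s,Z_{st}R_s\rangle>1/12$ for all $s$ and $t$. The arrays $(Y_{st}R_s)$ and $(Z_{st}R_s)$ keep their bounds, by Lemma 2.2. They are block diagonal with respect to $s$, the left projections being the coordinate projections of the sets $A_s$. Theorem 2.3 gives $f\sim\|\cdot\|_2$. □

**Corollary 3.2. (Uniqueness of the Gauge Function)** *The Banach spaces $S_f$ and $S_g$ are isomorphic if and only if $f\sim g$. If both are reflexive, then they are bi-Lipschitz equivalent if and only if $f\sim g$.*

**Proof.** Suppose that each space is isomorphic to a complemented subspace of the other. By Theorem 3.1, either $f\sim g$ or $f\sim\|\cdot\|_2\sim g$, so $f\sim g$ in any case. The supposition is clear for isomorphic spaces. For bi-Lipschitz equivalent separable reflexive spaces it is a theorem of Heinrich and Mankiewicz [12]. The converses are immediate. □

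Separability was used to approximate $y_{ij}$ by its corners, and it cannot be omitted. The construction below applies Pełczyński's decomposition method to $\ell_\infty$-sums, as in Leung's work on weak $L^p$ spaces [15].

**Theorem 3.3. (Nonseparable Ideals)** *There is a continuum of distinct symmetrically normed ideals of compact operators that are mutually isomorphic as Banach spaces.*

**Proof.** Let $\theta$ be a sequence in the two letters $5/4$ and $3/2$, and put $\phi(r)=\theta_1\cdots\theta_r$, with $\phi(0)=1$. Let $\mathcal I_\theta$ be the Banach ideal of compact operators with

$$\|X\|_\theta=\sup_{r\ge0}\frac{\|X\|_{(2^r)}}{\phi(r)}<\infty.$$

For a word $\tau$ of finite length $l$, the same formula with $r\le l$ defines a norm on the $2^l\times2^l$ matrices. Call this space $F_\tau$. List the finite words as $\tau_1,\tau_2,\ldots$, each infinitely often, and let $\mathcal Z$ be the $\ell_\infty$-sum of the spaces $F_{\tau_t}$. Then $\mathcal Z\cong\ell_\infty(\mathcal Z)\cong\mathcal Z\oplus\mathcal Z$.

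Every $\mathcal I_\theta$ is complemented in $\mathcal Z$. Indeed, map $X$ to its corners of size $2^l$, placed in summands indexed by the initial words of $\theta$. An entrywise limit along an ultrafilter is a contractive left inverse. The limit is compact because $\phi(r)/2^r\to0$.

Now suppose that $\theta$ contains every finite word. Let $l_t$ be the length of $\tau_t$. Choose an occurrence of $\tau_t$ in positions $s_t+1,\ldots,s_t+l_t$, with the intervals $T_t=[s_t,s_t+l_t]$ disjoint. Map $(X_t)\in\mathcal Z$ to the block diagonal operator with blocks

$$D_t=\phi(s_t)\,2^{-s_t}\,X_t\otimes I_{2^{s_t}}.$$

For $r\ge s_t$ we have $\|D_t\|_{(2^r)}=\phi(s_t)\|X_t\|_{(2^{r-s_t})}$. For $r<s_t$ we have $\|D_t\|_{(2^r)}=2^{r-s_t}\phi(s_t)\|X_t\|_\infty$. In either case

$$\|D_t\|_{(2^r)}\le(4/5)^{\operatorname{dist}(r,T_t)}\,\phi(r)\,\|X_t\|_{\tau_t}.$$

Summing over $t$ shows that the map has norm at most $9$. A contractive left inverse is obtained by compressing to each block and averaging over conjugations by the unitaries $I\otimes U$. So $\mathcal Z$ is complemented in $\mathcal I_\theta$.

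The first complementation and $\mathcal Z\cong\ell_\infty(\mathcal Z)$ give $\mathcal Z\cong\mathcal Z\oplus\mathcal I_\theta$. The second and $\mathcal Z\cong\mathcal Z\oplus\mathcal Z$ give $\mathcal I_\theta\cong\mathcal Z\oplus\mathcal I_\theta$. Hence $\mathcal I_\theta\cong\mathcal Z$.

For each $p\in(0,1)$, choose a sequence that contains every word and in which $3/2$ has frequency $p$. Almost every Bernoulli sequence will do. A projection of rank $2^r$ has norm $2^r/\phi(r)$, so different frequencies give inequivalent norms. By the closed graph theorem they give different ideals. □

## 4. Stability in finite dimensions

From now on gauge functions are defined on $\mathbb R^n$, with $n\ge3$. Let $\mathbf 1_k$ have $k$ entries equal to one and the rest zero. Put

$$\psi_f(k)=f(\mathbf 1_k)/\sqrt k\quad(k\le n),\qquad\psi_f(k)=\psi_f(n)\quad(k>n).$$

The standard identity $f(\mathbf 1_k)f^D(\mathbf 1_k)=k$, and the monotonicity of both factors, give

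$$\psi_{f^D}=1/\psi_f,\qquad L^{-1/2}\le\psi_f(kL)/\psi_f(k)\le L^{1/2}. \tag{4.1}$$

Splitting a nonincreasing vector $a\ge0$ into dyadic blocks shows that

$$\max_ka_kf(\mathbf 1_k)\le f(a)\le(1+\log_2n)\max_ka_kf(\mathbf 1_k). \tag{4.2}$$

The next lemma says, roughly, that a linear map multiplies the ranks of typical matrices by a fixed factor. Singular values of a map on $\mathbb C^{n\times n}$ refer to the Frobenius norm.

**Lemma 4.1.** *Let $B$ be an invertible linear map on $\mathbb C^{n\times n}$, at least half of whose singular values are at least $1$. Then there is an integer $1\le L\le n$ such that*

$$\psi_g(kL)\le C(\log n)^3\,\|B\|_{f\to g}\,\psi_f(k)\quad\text{for all }k\ge1.$$

**Proof.** Let $\mathcal P$ project onto the span of the left singular vectors of $B$ with singular value at least $1$. Define $A$ by $BA^*=\mathcal P$. It is a contraction for the Frobenius norm. Let $\xi$ be uniformly distributed on the matrices $\pm e_{ij}$ and $\pm\sqrt{-1}\,e_{ij}$, and put $Z=A\xi$. Then $\|Z\|_2\le1$.

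Let $\Pi$ and $\Pi'$ be the spectral projections of $\mathbb EZZ^*$ and $\mathbb EZ^*Z$ for the interval $[0,8/n]$. Each has rank at least $7n/8$. So the projection $\mathcal Q:X\mapsto\Pi X\Pi'$ retains at least three quarters of the real dimension $2n^2$, and

$$\mathbb E\langle\Pi Z\Pi',B\xi\rangle=\frac{\operatorname{trace}(\mathcal Q\mathcal P)}{2n^2}\ge\frac14.$$

Split a singular value decomposition of $Z$ as $\sum_LZ_L$. Here $L$ runs over powers of two, $Z_L$ carries the singular values with indices in $[L,2L)$, and we choose $Z_L$ to be an odd function of $\xi$. For some $L\le n$, the centered matrix $V=\sqrt L\,\Pi Z_L\Pi'$ satisfies

$$\mathbb E\langle V,B\xi\rangle\ge c\sqrt L/\log n.$$

It is a contraction of rank at most $L$, and both $\mathbb EVV^*$ and $\mathbb EV^*V$ have norm at most $8L/n$.

We may assume $k\le n$. Let $(X,Y)$ be the sum of $k$ independent copies of $(\xi,V)$, and put $K=\min\{kL,n\}$. By the matrix Bernstein inequality [23, Thm 6.1.1], a sum $T$ of independent centered $n\times n$ contractions satisfies

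$$(\mathbb E\|T\|_\infty^2)^{1/2}\le C\big(\sqrt{v\log n}+\log n\big),\qquad v=\max\{\|\mathbb ETT^*\|_\infty,\|\mathbb ET^*T\|_\infty\}.$$

This bound is at most $C\log n$ for $X$, and at most $C\log n\sqrt{kL/K}$ for $Y$. Since $X$ and $Y$ have ranks at most $k$ and $K$,

$$\frac{ck\sqrt L}{\log n}\le\mathbb E\langle Y,BX\rangle\le\|B\|_{f\to g}\,\mathbb E\big(\|X\|_f\|Y\|_{g^D}\big)\le C(\log n)^2\,\|B\|_{f\to g}\,k\sqrt L\,\frac{\psi_f(k)}{\psi_g(K)}.$$

As $\psi_g(K)=\psi_g(kL)$, the result follows. □

**Theorem 4.2. (Stability)** *For symmetric gauge functions $f$ and $g$ on $\mathbb R^n$, $n\ge3$, put $\ell=\log(d(f,g)\log n)$. Then*

$$\log\delta(f,g)\le C\sqrt{\ell\log n}.$$

*If moreover $\delta(f,\|\cdot\|_2)\ge n^\varepsilon$, where $0<\varepsilon\le1$, then $\log\delta(f,g)\le C\ell/\varepsilon$.*

**Proof.** Let $J$ attain $d(f,g)$, scaled so that its $n^2$-th singular value is $1$. Put $F=\log\psi_f$ and $G=\log\psi_g$. Apply Lemma 4.1 to $J$ and $J^{-1}$, and to their adjoints with the polar norms. We obtain integers $L_1,\ldots,L_4\le n$, and numbers $\alpha,\beta$ with $0\le\alpha+\beta\le C\ell$, such that for all $k$,

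$$\begin{aligned}G(kL_1)&\le F(k)+\alpha,&\qquad F(kL_2)&\le G(k)+\beta,\\ F(kL_3)&\ge G(k)-\alpha,&G(kL_4)&\ge F(k)-\beta.\end{aligned}$$

Put $\Lambda=\log\min\{L_1L_2,L_3L_4\}$. By (4.1), the row attaining this minimum bounds the oscillation of $F-G$ by $\alpha+\beta+\Lambda/2$. Hence, by (4.2),

$$\log\delta(f,g)\le C\ell+\Lambda/2. \tag{4.3}$$

On the other hand, composing the inequalities within each row gives

$$F(kL_1L_2)\le F(k)+C\ell,\qquad F(kL_3L_4)\ge F(k)-C\ell,$$

and likewise for $G$. If $\Lambda>0$, we iterate until the argument exceeds $n$. This bounds $|F(k)-F(n)|$ and $|G(k)-G(n)|$ by $C\ell(1+\Lambda^{-1}\log n)$. Since $\Lambda\le2\log n$, we deduce from (4.2) that

$$\log\delta(f,g)\le\log\delta(f,\|\cdot\|_2)+\log\delta(g,\|\cdot\|_2)\le C\ell\,\Lambda^{-1}\log n. \tag{4.4}$$

The smaller of (4.3) and (4.4) gives the first assertion, because $d\le\delta\le n^2$ implies $\ell\le C\log n$. Under the extra hypothesis, (4.4) forces $\Lambda\le C\ell/\varepsilon$, and (4.3) gives the second. □

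## 5. Almost isometric norms with distant gauge functions

The last proof leaves one way for uniqueness to fail: $\log\psi_f$ may oscillate almost periodically in $\log k$, with $\log\psi_g$ out of phase. This does happen.

**Theorem 5.1. (Failure of Dimension-Free Uniqueness)** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for infinitely many $n$, there are symmetric gauge functions $f$ and $g$ on $\mathbb R^n$ satisfying (1.4). The isomorphism can be taken complex-linear.*

We construct an almost unitary map that, on matrices of small rank, essentially either multiplies or divides the rank by $L$. The idea of moving the scale of sparse vectors with an orthogonal map comes from Gowers [9]. The sums $\sum A_iXB_i$ used below are of the kind familiar from quantum expanders [11].

We need three known estimates. Let $U_1,U_2,\ldots$ be independent Haar distributed $N\times N$ unitary matrices.

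**(R1)** For Hermitian matrices $b_i$ of size at most $2N$,

$$\mathbb E\Big\|\sum U_i\otimes b_i\Big\|_\infty\le C\Big\|\sum b_i^2\Big\|_\infty^{1/2}.$$

For normalized Gaussian matrices this is due to Haagerup and Thorbjørnsen [10]; see also [20]. The unitary case follows from the polar decomposition and Jensen's inequality.

**(R2)** For $p\ge2$, independent random signs $\epsilon_i$, and matrices $x_T$ indexed by finite sets,

$$\mathbb E\Big\|\sum_Tx_T\prod_{i\in T}\epsilon_i\Big\|_p^2\le\sum_T(p-1)^{|T|}\|x_T\|_p^2.$$

For one sign this follows from the smoothness inequality of Ball, Carlen and Lieb [5]. The general case follows by induction (cf. [6]).

**(R3)** A real function of $(U_i)$ that is $\Lambda$-Lipschitz, for the $\ell_2$-sum of the Frobenius metrics, exceeds its mean by $1$ with probability at most $\exp(-cN/\Lambda^2)$ when $N\geq3$ [18, Thm 5.17].

Fix an integer $M\ge3$. For a large integer $\lambda$, put

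$$L=2^\lambda,\quad m=M\lambda,\quad k_1=2^{2\lambda^2},\quad N=L^{5m},\quad n=2^m(2N)^m.$$

Thus $n$ is a power of two, and $\log n$ is of order $M^2\lambda^3$. Identify $\mathbb C^n$ with $\mathbb C^{2^m}\otimes(\mathbb C^{2N})^{\otimes m}$. Given Hermitian unitaries $A_{ji}$ and $B_{ji}$ ($j\le m$, $i\le L$) acting on the $j$-th factor $\mathbb C^{2N}$, define commuting self-adjoint maps on $\mathbb C^{n\times n}$ by

$$S_jX=L^{-1/2}\sum_iA_{ji}XB_{ji},\qquad W_j=S_j^2-I,\qquad W_\alpha=\prod_{j\in\alpha}W_j\quad(\alpha\subset\{1,\ldots,m\}).$$

**Lemma 5.2.** *For all sufficiently large $\lambda$, these unitaries can be chosen so that:*

(a) $\|S_j\|_{2\to2}\le C$ *for every $j$;*

(b) $\sum_i\|\Pi A_{ji}\Pi\|_2^2\le Ck$ *and* $\sum_i\|\Pi B_{ji}\Pi\|_2^2\le Ck$*, for every $j$ and every projection $\Pi$ on $\mathbb C^n$ of rank $k\le k_1$;*

(c) $|\langle W_\alpha X,X\rangle|\le L^{-|\alpha|/2}\|X\|_1^2$ *for all $\alpha$ and $X$.*

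**Proof.** Take all the unitaries independent, each of the form $\left(\begin{smallmatrix}0&U\\U^*&0\end{smallmatrix}\right)$ with $U$ Haar distributed. We estimate the means of three kinds of random variable.

First, $\|S_j\|_{2\to2}=L^{-1/2}\|\sum_iA_{ji}\otimes B_{ji}^T\|_\infty$ has mean at most $C$, by (R1).

Second, $\|\sum_iA_{ji}\otimes b_i\|_\infty$ has mean at most $C$ for any Hermitian $k_1\times k_1$ matrices with $\sum b_i^2\le I$, again by (R1).

Third, for nonempty $\alpha$ consider the words $w=(i_j,i_j')_{j\in\alpha}$ with $i_j\ne i_j'$, and put $A_w=\prod_{j\in\alpha}A_{ji_j}A_{ji'_j}$. Multiplying the $A_{ji}$ by independent signs preserves their joint law. It multiplies each $A_w$ by a product of $2|\alpha|$ distinct signs, and each such product arises from $2^{|\alpha|}$ words. So (R2), with $p=\log n$, shows that $\|\sum_wc_wA_w\|_\infty$ has mean at most $e(\sqrt2\log n)^{|\alpha|}$ whenever $\sum|c_w|^2\le1$.

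The last two estimates also hold with $B$ in place of $A$. All these variables are $2mL^m$-Lipschitz. The coefficient spaces have real dimension at most $2L^{2m}$, so $\frac12$-nets of their unit balls have at most $\exp(CL^{2m})$ points in all. By (R3), for large $\lambda$ there is an outcome at which no variable of the first kind, and no variable indexed by a net point, exceeds its mean by $1$. For this outcome (a) holds, and for all coefficients,

$$\Big\|\sum_iA_{ji}\otimes b_i\Big\|_\infty\le C\Big\|\sum_ib_i^2\Big\|_\infty^{1/2},\qquad\Big\|\sum_wc_wA_w\Big\|_\infty\le(C\log n)^{|\alpha|}\|(c_w)\|_2, \tag{5.1}$$

and likewise for $B$.

To prove (b), regard $a_i=\Pi A_{ji}\Pi$ as a $k\times k$ matrix, and suppose that $D=k^{-1}\sum\|a_i\|_2^2$ is positive. Put

$$\rho=I+D^{-1}\sum a_i^2,\qquad b_i=D^{-1/2}\rho^{-1/2}a_i\rho^{-1/2}.$$

Then $\operatorname{trace}\rho=2k$ and $\sum b_i^2\le I$. By (5.1),

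$$k\sqrt D=\sum_i\operatorname{trace}(a_i\rho^{1/2}b_i\rho^{1/2})\le\Big\|\sum_ia_i\otimes b_i^T\Big\|_\infty\operatorname{trace}\rho\le Ck.$$

To prove (c), note that $W_\alpha X=L^{-|\alpha|}\sum_wA_wXB_w^*$. For unit vectors $u$ and $v$, the vectors $(v^*A_wu)_w$ and $(v^*B_wu)_w$ have length at most $(C\log n)^{|\alpha|}$, by (5.1). So for rank one matrices $X$ and $X'$ of norm one, and large $\lambda$,

$$|\langle W_\alpha X,X'\rangle|\le L^{-|\alpha|}(C\log n)^{2|\alpha|}\le L^{-|\alpha|/2}.$$

The singular value decomposition gives the general case. □

Choose anticommuting Hermitian unitaries $\Gamma_1,\ldots,\Gamma_m$ acting on the factor $\mathbb C^{2^m}$, and define a self-adjoint map by

$$SX=m^{-1/2}\sum_j\Gamma_j\,S_jX.$$

The cross terms in its square cancel, so

$$S^2=\frac1m\sum_jS_j^2=I+\frac1m\sum_jW_j.$$

In particular $\|S\|_{2\to2}\le C$. For $0<\varepsilon\le1/20$, let $\mathcal E$ be the spectral projection of $S$ for the set $\{t\mid|t^2-1|>\varepsilon\}$. Matrices of small rank are almost orthogonal to its range.

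**Lemma 5.3.** *If $M$ is large enough, depending only on $\varepsilon$, then for all sufficiently large $\lambda$ we have $\|\mathcal EX\|_2\le L^{-1}\|X\|_2$ whenever $X$ has rank at most $k_1$.*

**Proof.** Suppose that $\|X\|_2=1$, and regard the $W_j$ as random variables under their joint spectral measure at $X$. They are bounded by an absolute constant $C_1\ge1$. Since $\|X\|_1^2\le k_1$, Lemma 5.2 gives

$$|\mathbb EW_\alpha|\le\min\{C_1^{|\alpha|},\,k_1L^{-|\alpha|/2}\}.$$

Fix $h$ with $C_12^{-h}\le\varepsilon/4$. The geometric mean of the two bounds, with weight $2h/\lambda$ on the second, gives $|\mathbb EW_\alpha|\le2^{4h\lambda}(\varepsilon/4)^{|\alpha|}$. Hence, with $t=\varepsilon/(4C_1^2)$,

$$\mathbb E\prod_j(1\pm tW_j)\le2^{4h\lambda}e^{mt\varepsilon/4}.$$

These products are positive. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, one of them is at least $e^{3mt\varepsilon/4}$ whenever $|\sum_jW_j|>m\varepsilon$. By Markov's inequality,

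$$\|\mathcal EX\|_2^2\le2^{1+4h\lambda}e^{-M\lambda t\varepsilon/2},$$

which is at most $L^{-2}$ for large $M$. □

**Proof of Theorem 5.1.** Fix $\varepsilon$ and $M$ as in Lemma 5.3, and define

$$J=S+(I-S)\mathcal E.$$

This map is complex-linear and self-adjoint, and $\|J^2-I\|_{2\to2}\le\varepsilon$.

*The effect of $J$ on ranks.* For integers $0\le r\le\log_2n$, let $\mathcal B_r$ be the set of matrices of rank at most $2^r$ and spectral norm at most $2^{-r/2}$. Put

$$\kappa(r,s)=\max\{|\langle JX,Y\rangle|\mid X\in\mathcal B_r,\ Y\in\mathcal B_s\}.$$

Then $\kappa$ is symmetric and at most $2$. We claim that

$$\kappa(r,s)\le C\sqrt m\;2^{-|s-r-\lambda|/2}+C2^{-\lambda}\qquad\text{if }r\le s\text{ and }r\le\lambda^2. \tag{5.2}$$

By Lemma 5.3 the second term covers $J-S$, so it remains to bound $\langle SX,Y\rangle$. If $s-r\ge\lambda$, we use

$$|\langle SX,Y\rangle|\le\|SX\|_1\|Y\|_\infty\le\sqrt{mL}\;2^{(r-s)/2}.$$

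If $s-r<\lambda$, fix $j$. Let $\Pi$ project onto the sum of the ranges of $X$ and $\Gamma_jY$, and let $\Pi'$ project onto the sum of the ranges of their adjoints. Both have rank at most $2^{s+1}\le k_1$. By Lemma 5.2(b),

$$|\langle S_jX,\Gamma_jY\rangle|\le L^{-1/2}\,2^{-(r+s)/2}\sum_i\|\Pi A_{ji}\Pi\|_2\,\|\Pi'B_{ji}\Pi'\|_2\le CL^{-1/2}\,2^{(s-r)/2}.$$

Summing over $j$ proves (5.2).

*Two norms out of phase.* Put

$$\omega(r)=\frac\lambda{16}\Big(1-\frac r{\lambda^2}\Big)_+\cos\frac{\pi r}\lambda\qquad(r\ge0).$$

This function is $\frac14$-Lipschitz, is bounded by $\lambda/16$, vanishes for $r\ge\lambda^2$, and satisfies $|\omega(r)+\omega(r+\lambda)|\le1$. Define unitarily invariant norms

$$N_\pm(X)=\max_r\,2^{\pm\omega(r)-r/2}\|X\|_{(2^r)}=\max_r\,2^{\pm\omega(r)}\max_{Y\in\mathcal B_r}\langle X,Y\rangle.$$

Split $X=\sum_rX_r$, where $X_r$ carries the singular values with indices in $[2^r,2^{r+1})$. Then $X_r$ lies in $2^{\mp\omega(r)}N_\pm(X)\,\mathcal B_r$, and so

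$$N_\mp(JX)\le N_\pm(X)\,\max_s\sum_r2^{|\omega(r)+\omega(s)|}\kappa(r,s).$$

A term with $r,s\ge\lambda^2$ is at most $2$. For any other term we may assume by symmetry that $r\le s$, and then

$$|\omega(r)+\omega(s)|\le\min\{1+|s-r-\lambda|/4,\ \lambda/8\}.$$

By (5.2), such a term is at most $C\sqrt m$. There are $1+\log_2n$ terms, so for large $\lambda$,

$$N_\mp(JX)\le\lambda^4N_\pm(X). \tag{5.3}$$

*Interpolation.* Let $\|\cdot\|_\pm$ be the complex interpolation norm between $\|\cdot\|_2$ (at parameter $0$) and $N_\pm$ (at parameter $1$), taken at $\theta=\varepsilon/\log\lambda$. Both norms are unitarily invariant. Up to scaling they therefore come from symmetric gauge functions $f$ and $g$.

By (5.3), the map $J$ has norm at most $(1+\varepsilon)^{1/2}e^{4\varepsilon}$ from either of these norms to the other. On each of them, for large $\lambda$, the map $J^2-I$ has norm at most $\varepsilon^{1-\theta}(2\lambda^8)^\theta\le2\varepsilon$. Since $J^{-1}=J(J^2)^{-1}$,

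$$d(f,g)\le\frac{(1+\varepsilon)e^{8\varepsilon}}{1-2\varepsilon}. \tag{5.4}$$

Let $P$ be a projection of rank $2^s$. The Lipschitz bound on $\omega$ gives $N_\pm(P)=2^{s/2\pm\omega(s)}$. The functional $X\mapsto\operatorname{trace}XP$ has norm $2^{s/2}$ for $\|\cdot\|_2$, and norm at most $2^{s/2\mp\omega(s)}$ for $N_\pm$. Interpolating the bounds for the matrix and for the functional, we find

$$\|P\|_\pm=2^{s/2\pm\theta\omega(s)}.$$

Comparing $s=0$ with $s=\log_2n$ gives $\delta(f,g)\ge2^{\theta\lambda/8}$.

Finally, $\log n$ is of order $M^2\lambda^3$, and the right side of (5.4) tends to $1$ as $\varepsilon\to0$. After renaming $\varepsilon$, this proves (1.4). □

## References

[1] B.R. Aminov and V.I. Chilin: The uniqueness of the symmetric structure in ideals of compact operators. Vladikavkaz Mathematical Journal, 20(1), 2018.

[2] J. Arazy: Basic sequences, embeddings, and the uniqueness of the symmetric structure in unitary matrix spaces. Journal of Functional Analysis, 40:302–340, 1981.

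[3] J. Arazy: Isomorphisms of unitary matrix spaces. In Banach Space Theory and its Applications, Lecture Notes in Mathematics 991. Springer, Berlin, 1983.

[4] J. Arazy and J. Lindenstrauss: Some linear topological properties of the spaces $C_p$ of operators on Hilbert space. Compositio Mathematica, 30:81–111, 1975.

[5] K. Ball, E.A. Carlen and E.H. Lieb: Sharp uniform convexity and smoothness inequalities for trace norms. Inventiones Mathematicae, 115:463–482, 1994.

[6] A. Ben-Aroya, O. Regev and R. de Wolf: A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs. In Proceedings of the 49th IEEE Symposium on Foundations of Computer Science, 2008.

[7] I.C. Gohberg and M.G. Krein: Introduction to the Theory of Linear Nonselfadjoint Operators. American Mathematical Society, Providence, 1969.

[8] Y. Gordon and D.R. Lewis: Absolutely summing operators and local unconditional structures. Acta Mathematica, 133:27–48, 1974.

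[9] W.T. Gowers: A finite-dimensional normed space with two non-equivalent symmetric bases. Israel Journal of Mathematics, 87:143–151, 1994.

[10] U. Haagerup and S. Thorbjørnsen: Random matrices and $K$-theory for exact $C^*$-algebras. Documenta Mathematica, 4:341–450, 1999.

[11] M.B. Hastings: Random unitaries give quantum expanders. Physical Review A, 76:032315, 2007.

[12] S. Heinrich and P. Mankiewicz: Applications of ultrapowers to the uniform and Lipschitz classification of Banach spaces. Studia Mathematica, 73:225–251, 1982.

[13] W.B. Johnson, B. Maurey, G. Schechtman and L. Tzafriri: Symmetric structures in Banach spaces. Memoirs of the American Mathematical Society, No. 217, 1979.

[14] S. Kwapień and A. Pełczyński: The main triangle projection in matrix spaces and its applications. Studia Mathematica, 34:43–68, 1970.

[15] D.H. Leung: Isomorphism of certain weak $L^p$ spaces. Studia Mathematica, 104:151–160, 1993.

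[16] A.S. Lewis: The convex analysis of unitarily invariant matrix functions. Journal of Convex Analysis, 2:173–183, 1995.

[17] J. Lindenstrauss and L. Tzafriri: Classical Banach Spaces I. Springer, Berlin, 1977.

[18] E.S. Meckes: The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press, Cambridge, 2019.

[19] J. von Neumann: Some matrix inequalities and metrization of matric-space. Tomsk University Review, 1:286–300, 1937.

[20] G. Pisier: Random matrices and subexponential operator spaces. Israel Journal of Mathematics, 203:223–273, 2014.

[21] C. Schütt: On the uniqueness of symmetric bases in finite dimensional Banach spaces. Israel Journal of Mathematics, 40:97–117, 1981.

[22] N. Tomczak-Jaegermann: The Banach–Mazur distance between the trace classes $c_p^n$. Proceedings of the American Mathematical Society, 72:305–308, 1978.

[23] J.A. Tropp: An introduction to matrix concentration inequalities. Foundations and Trends in Machine Learning, 8:1–230, 2015.
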